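\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{natbib}
\setcitestyle{authoryear,open={[},close={]}}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}

\title{Which Correlations Can a Forecasting Competition Tolerate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A forecasting competition should reward an accurate forecaster, even though contestants report whatever maximizes their chance of winning.
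  \citet{flt23} show that this is possible under block correlation, and ask which correlations permit it in general.
  We give an exact answer.
  The \emph{upset probability} of a distribution is the largest probability with which a fixed forecast outscores the distribution's own marginals by a given margin.
  With $n$ forecasters and $k=o(n)$ prizes, accurate selection is feasible if and only if the upset probability is at most $(1+o(1))k/n$ at every fixed margin.
  One simple mechanism, which knows nothing about the correlation, succeeds whenever any mechanism does.
  Strategic behavior is known to cost only a constant factor for independent events, but we find that its cost under correlation can be exponential.
  If the events have at most one nat of total correlation, then $O(\log n)$ events suffice for honest forecasters, whereas $\Theta(n)$ are necessary and sufficient for strategic ones.
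\end{abstract}

\section{Introduction}
The organizer of a forecasting competition collects predictions for $m$ events from $n$ contestants, observes the outcomes, and names a winner.
The hope is that the winner's beliefs are nearly the most accurate in the field.
Contestants, however, care about winning and not about their expected score.
Under the customary Simple Max rule, where the highest score wins, it can pay to exaggerate one's beliefs \citep{lw07} or to understate them \citep{mthf25}.

For independent events, good design removes this obstacle.
The Event Lotteries Forecasting (ELF) mechanism of \citet{wfv23} is truthful, and accurate given enough events.
\citet{fgtw21} prove that Multiplicative Weights selects an $\epsilon$-optimal forecaster with $O(\log(n)/\epsilon^2)$ events, as many as honest forecasters would require.
They conclude that strategic behavior has no price.
At the other extreme, perfectly correlated events defeat every mechanism \citep{wfv23}.

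\citet{flt23} set out to locate the boundary between these cases.
They introduce block correlation, under which each event depends strongly on at most $b$ events, and show that $O(b^2\log(n)/\epsilon^2)$ events then suffice.
They leave open how far their condition is from necessary, which more general property governs the problem, and what happens when forecasters believe in stronger correlations than really exist.
To our knowledge, theirs is still the most general guarantee in this model.

Our main result determines the boundary.
Let $U(\D,\epsilon)$ be the largest probability, under $\D$, with which a fixed forecast beats the marginals of $\D$ by more than $\epsilon$ in average quadratic score.
For a class of distributions, take the supremum.
As in earlier work, the truth and the beliefs are arbitrary members of the class, and forecasters may use any undominated strategies.
Selection is \emph{feasible} if the accuracy shortfall and the failure probability can both be driven to zero as $m$ grows.
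We allow $k$ equal prizes, one of which must go to a near-best forecaster; $k=1$ is the usual problem.

\begin{restatable*}{theorem}{mainresult}\label{thm:main}
  For each $m$, let $\cC_m$ be any class of distributions on $\{0,1\}^m$ that contains the product distributions.
  Let $n=n(m)$ and $k=k(m)\ge1$ satisfy $k/n\to0$.
  Selection with $k$ prizes is feasible for $(\cC_m)$ if and only if
  \[ \limsup_{m\to\infty}\ \frac nk\, U(\cC_m,\epsilon)\le 1 \qquad\text{for every }\epsilon>0 . \]
  Whenever it is feasible, the playoff mechanism of \S~\ref{sec:playoff} achieves it.
\end{restatable*}

The negative half applies even to mechanisms that are tailored to the class and elicit entire joint distributions.
The positive half elicits only marginals.
It ranks forecasters by randomly rounded scores, and occasionally holds a playoff among the leaders.
We analyze its incentives in \S~\ref{sec:truthful} and prove the theorem in \S~\ref{sec:feasible}.

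In \S~\ref{sec:efficiency} we give finite-sample conditions for one prize, treating the truth and the beliefs separately.
They have three consequences.
First, one nat of total correlation raises the number of events needed for strategic forecasters to $\Theta(n)$, while honest forecasters still need only $O(\log n)$.
Second, if independent events are subject to an arbitrary shock, the largest tolerable shock probability is $\Theta(\min\{1/n,\delta\epsilon^2\})$, where $\delta$ is the failure probability.
Third, block correlation needs only $O(b\log(n/\delta)/\epsilon^2)$ events, and the beliefs may be considerably more correlated than the truth.

Under Simple Max, the attraction of unlikely outcomes is well known \citep{lbg99,os06}, and \citet{pggt25} illustrate it with a shared latent event.
Closest to our lower bound, \citet[Theorem 1]{fhmt26} show that the pure equilibria of Simple Max cover every outcome vector when each has probability above $1/n$.
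We borrow their observation that some player wins with probability at most $1/n$.
What we add is that accuracy forces \emph{every} mechanism to reward such bets, and that in large fields they are the only obstruction.

\subsection{Motivating Examples}\label{sec:examples}
Three examples show what a characterization has to account for.

\subsubsection*{Rare Landslide}
With probability $1-\kappa$ the events are independent fair coins, and with probability $\kappa$ they all equal $1$.
For honest forecasters a small $\kappa$ is harmless.
Now suppose that $n$ strategic forecasters all hold this belief, and that $\kappa=2/n$.
One of them wins with probability at most $1/n$.
That forecaster could pose as someone who is certain of a landslide.
When the landslide comes, the mechanism must almost always reward the pose, since the same data would arise if the landslide had really been certain and only this forecaster had known it.
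Posing thus wins with probability nearly $2/n$.
So a distribution within $2/n$ of independence in total variation can defeat every mechanism, for every $m$.

\subsubsection*{Protecting a Lead}
Suppose that a forecaster expects to win unless a rare shock occurs.
Shading their forecast toward the shock insures against it, at no cost if they would otherwise win regardless.
This is a form of the hedging that \citet{mthf25} found under Simple Max.
To deter it, a mechanism must keep even a runaway leader's chances sensitive to their score.
Our playoff serves this purpose.

\subsubsection*{Many Rare Scenarios}
Suppose that there are $2n$ unrelated scenarios, each of probability $1/(2n)$.
No single scenario is worth a bet, but a field of rivals can cover half of them, and then an accurate forecaster is often beaten by luck.
This looks like a second obstruction.
However, one forecast can lean slightly toward ten scenarios at once.
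It then beats the marginals, by a smaller margin, with probability $5/n$.

\subsection{Our measure: upset probability}
In each example, the trouble comes from a forecast that is fixed in advance and sometimes does noticeably better than the correct marginals.
The upset probability records how often this can happen.
It makes no reference to which events influence which others.
Theorem~\ref{thm:main} compares it with $k/n$, a contestant's fair share of the prizes.
The third example explains why the comparison is made at every margin.

\section{Model}
We follow the model of \citet{flt23}, extended to allow several prizes and richer messages.
There are $n\ge2$ forecasters.
The outcome vector $Y\in\{0,1\}^m$ has distribution $\D$ and mean $\theta$.
Inner products and norms are normalized throughout:
\[ \ip uv=\frac1m\sum_{t=1}^m u_tv_t, \qquad \|u\|^2=\ip uu . \]
We write $\Pi_q$ for the product distribution with mean $q\in[0,1]^m$.
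For $y\in\{0,1\}^m$, $\Pi_y$ is the point mass at $y$.

\subsection{Beliefs and Accuracy}
Forecaster $i$ holds a fixed belief $\D_i$ about $Y$, with mean $p_i$.
The average quadratic score of a forecast $r$ is $S(r,y)=1-\|r-y\|^2$, and the accuracy of forecaster $i$ is $a_i=S(p_i,\theta)$.
We use the identities
\begin{align}
  S(q,y)-S(p,y) &= 2\ip{q-p}{y-p}-\|q-p\|^2 \label{eq:gap}\\
  &= S(q,\theta)-S(p,\theta)+2\ip{q-p}{y-\theta}, \label{eq:shift}
\end{align}
and the bound $|S(q,y)-S(p,y)|\le2\|q-p\|$ for $p,q,y\in[0,1]^m$.

\subsection{Selection Mechanisms and Incentives}
\begin{definition}
  A \textbf{mechanism with $k$ prizes} gives each forecaster $i$ a nonempty compact metric space $X_i$ of messages.
  It maps a message profile $x$ and an outcome $y$ to a distribution over sets of $k$ winners, continuously in $x$.
  We write $M(x,y)_i$ for the probability that $i$ is a winner.
\end{definition}
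This covers ELF, Multiplicative Weights, and every mechanism with finitely many messages.
Some regularity is needed, since a mechanism in which every message is dominated would be accurate vacuously; see \citet{j92} for related pathologies.

Forecaster $i$ has utility $\E_{\D_i}[M(x,Y)_i]$.
A message \emph{strictly dominates} another if it gives higher utility against every $x_{-i}$, and a message is \emph{undominated} if no message strictly dominates it.
This property depends only on the forecaster's own belief.
A best response to any distribution over $x_{-i}$ exists by compactness, and it is undominated.

\subsection{Optimality and Feasibility}
Forecaster $i$ is \emph{$\epsilon$-optimal} if $a_i\ge\max_ja_j-\epsilon$.
Let $\T$ be a class of possible truths and $\B$ a class of possible beliefs.
We always assume that both contain all product distributions, so that a mechanism must at least handle independent events.

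\begin{definition}
  A mechanism is \textbf{$(\epsilon,\delta)$-accurate} for $(\T,\B)$ if, for all $\D\in\T$, all $\D_1,\dots,\D_n\in\B$, and all undominated messages, some winner is $\epsilon$-optimal with probability at least $1-\delta$.
  When $\T=\B=\cC$, we say that it is accurate for $\cC$.
\end{definition}

\begin{definition}
  Given $n(m)$ and $k(m)$, selection is \textbf{feasible} for $(\cC_m)$ if, for all $\epsilon,\delta>0$ and all sufficiently large $m$, some mechanism with $k$ prizes is $(\epsilon,\delta)$-accurate for $\cC_m$.
\end{definition}

\section{Correlation}\label{sec:correlation}
\begin{definition}
  The \textbf{upset probability} at margin $\epsilon>0$ of a distribution $D$ with mean $p$ is
  \[ U(D,\epsilon)=\sup_{q\in[0,1]^m}\ \Pr_D\big[S(q,Y)>S(p,Y)+\epsilon\big]. \]
\end{definition}
Equivalently, it is the worst tail of a linear statistic.
\begin{lemma}\label{lem:linear}
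  $U(D,\epsilon)=\sup_{\|v\|\le1}\Pr_D\big[\ip v{Y-p}>\sqrt\epsilon\,\big]$.
\end{lemma}
\begin{proof}
  Let $d=\|q-p\|>0$ and $v=(q-p)/d$.
  By \eqref{eq:gap}, $S(q,y)>S(p,y)+\epsilon$ implies $\ip v{y-p}>(\epsilon+d^2)/(2d)\ge\sqrt\epsilon$.
  Conversely, if $\|v\|\le1$ and $\ip v{y-p}>\sqrt\epsilon$, then $q=p+\sqrt\epsilon\,v$ beats $p$ by more than $\epsilon$.
  Clipping the coordinates of $q$ to $[0,1]$ can only raise its score.
\end{proof}

\subsection{Concentration Bound}
We also need to control how many rivals can be lucky at once.
For $\alpha,\nu>0$, define the \emph{swing probability}
\[ W_n^\nu(D,\alpha)=\sup_{u_2,\dots,u_n\in[-1,1]^m}\Pr_D\big[\ip{u_j}{Y-p}>\alpha\text{ for at least $\nu$ indices }j\big], \]
and write $W_n=W_n^1$.
Both $U$ and $W$ extend to classes by taking suprema.

Markov's inequality gives $W_n^\nu(D,\alpha)\le(n/\nu)\,U(D,\alpha^2)$, which is useless at the threshold of Theorem~\ref{thm:main}.
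The next lemma gains an arbitrarily large factor in exchange for a smaller margin.

\begin{lemma}\label{lem:merge}
  For every integer $L\ge1$,
  \[ W_n^\nu(D,\alpha)\le4\Big(1+\frac n{\nu L}\Big)\,U\big(D,\alpha^2/L^2\big). \]
\end{lemma}
\begin{proof}
  Fix $u_2,\dots,u_n$.
  Call $j$ lucky at $y$ if $\ip{u_j}{y-p}>\alpha$, and let $A$ be the set of $y$ with at least $\nu$ lucky indices.
  Draw indices $j_1,\dots,j_L$ and signs $\xi_1,\dots,\xi_L$ independently and uniformly.
  Put $v=\frac1L\sum_\ell\xi_\ell u_{j_\ell}$, so that $\|v\|\le1$.

  Fix $y\in A$.
  Some sampled index is lucky with probability at least
  \[ 1-e^{-\nu L/n}\ge\Big(1+\frac n{\nu L}\Big)^{-1}. \]
  Condition on the indices, and take the first lucky one.
  Its sign is positive with probability $1/2$.
  Independently, the other terms of $\ip v{y-p}$ have a symmetric sum, which is nonnegative with probability at least $1/2$.
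  When both occur, $\ip v{y-p}>\alpha/L$.
  Averaging over $Y\sim D$ gives
  \[ \Pr_{v,Y}\big[\ip v{Y-p}>\alpha/L\big]\ge\frac{D(A)}4\Big(1+\frac n{\nu L}\Big)^{-1}. \]
  By Lemma~\ref{lem:linear}, the left side is at most $U(D,\alpha^2/L^2)$.
\end{proof}

\subsection{The Playoff Mechanism}\label{sec:playoff}
Let $2k\le n$, and fix parameters $\tau,\eta\in(0,1)$.
Each forecaster $j$ reports $r_j\in[0,1]^m$ and receives the score $s_j=S(r_j,y)$.
\begin{enumerate}
  \item Draw $\omega$ uniformly from $[0,1)$. The \emph{tier} of a score $s$ is $\lfloor s/\tau+\omega\rfloor$.
  Rank the forecasters from highest tier to lowest, breaking ties by a uniformly random priority order.
  \item With probability $1-\eta$, the first $k$ forecasters win.
  \item Otherwise hold a playoff. Pair the first $2k$ forecasters uniformly at random.
  In the pair $\{i,j\}$, the winner is $i$ with probability $\frac12+\frac{s_i-s_j}4$, and $j$ otherwise.
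\end{enumerate}
For given scores, the tiers are locally constant for almost every $\omega$, so the mechanism is continuous.
Randomly shifted grids are a familiar way to stabilize a leader \citep{kv05}.
Here they make nearly equal scores tie, which protects a truthful forecaster's share $k/n$.

\section{Approximate Truthfulness of the Playoff Mechanism}\label{sec:truthful}
We show that the truth strictly dominates every report far from it.
A distant report gains little on the rare occasions when it does well, and at most other times it forfeits a full share.

\subsection{Utilities}
Fix the scores of the rivals of forecaster $i$, and let $\pi(s)$ be the probability that $i$ wins with score $s$.
For $0<\sigma\le\tau/2$ and $0\le\zeta\le1/2$, put
\begin{equation}\label{eq:G}
  G=\Big(1-\frac\sigma\tau\Big)\min\Big\{\Big(1-\zeta-\frac{\eta\tau}2\Big)\frac kn,\ \frac{\eta\tau}4\Big\}.
\end{equation}

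\begin{lemma}\label{lem:utility}
  The function $\pi$ is nondecreasing, with values in $[0,1-\eta/4]$.
  If $s'\le s-\tau$ and at most $\zeta k$ rivals score more than $s+\sigma$, then $\pi(s)-\pi(s')\ge G$.
\end{lemma}
\begin{proof}
  Given $\omega$ and the priority order, the ranking of the rivals among themselves does not depend on $s$.
  Let $\bar s$ be the average score of the first $2k-1$ rivals.
  Then $i$ wins with conditional probability
  \begin{equation}\label{eq:conditional}
    (1-\eta)\,\mathbb{I}[\text{rank of }i\le k]+\eta\,\mathbb{I}[\text{rank of }i\le2k]\Big(\frac12+\frac{s-\bar s}4\Big).
  \end{equation}
  This is nondecreasing in $s$ and lies in $[0,1-\eta/4]$, which proves the first claim.

  With probability $1-\sigma/\tau$, the scores $s$ and $s+\sigma$ share a tier.
  By monotonicity it suffices to bound the gain for each such $\omega$.
  The number $h$ of rivals in tiers above that of $s$ is then at most $\zeta k$.
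  Also, $s'$ lies in a strictly lower tier than $s$.

  Suppose first that at least $2k$ rivals lie in tiers above that of $s'$.
  Then $s'$ never wins.
  With score $s$, forecaster $i$ is among the first $k$ with probability at least $(k-h)/n$, and among the first $2k$ with probability at least $(2k-h)/n$.
  All but $h$ rivals score below $s+\tau$, so $\bar s\le s+\tau+h/(2k-1)\le s+\tau+\zeta$.
  The gain is therefore at least
  \[ \frac kn\Big[(1-\eta)(1-\zeta)+\eta\Big(1-\frac\zeta2\Big)\Big(1-\frac{\tau+\zeta}2\Big)\Big]\ge\frac kn\Big(1-\zeta-\frac{\eta\tau}2\Big). \]

  Suppose instead that fewer than $2k$ rivals lie in tiers above that of $s'$.
  Then $s$ always places $i$ among the first $2k$, and wins the playoff with probability at least $1/4$.
  The score $s'$ either misses the playoff or wins it with probability smaller by $(s-s')/4\ge\tau/4$.
  By \eqref{eq:conditional}, the gain is at least $\eta\tau/4$.
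\end{proof}

\subsection{Approximate truthfulness}
\begin{lemma}\label{lem:dominance}
  Let $\kappa=U(\D_i,\sigma)$.
  Suppose that, for all reports of the rivals, the $\D_i$-probability that more than $\zeta k$ of them score above $S(p_i,Y)+\sigma$ is at most $\beta$.
  If
  \begin{equation}\label{eq:dominance}
    (1-\beta-\kappa)\,G>(1-\eta/4)\,\kappa,
  \end{equation}
  then $p_i$ strictly dominates every report $r$ with $\|r-p_i\|\ge2\sqrt\tau$.
\end{lemma}
\begin{proof}
  Let $d=\|r-p_i\|$ and fix the rivals' reports.
  By \eqref{eq:gap} and Lemma~\ref{lem:linear}, outside an event of probability at most $\kappa$,
  \[ S(p_i,Y)-S(r,Y)\ge d\,(d-2\sqrt\sigma)\ge2(2-\sqrt2)\,\tau\ge\tau . \]
  Apply Lemma~\ref{lem:utility} at each outcome.
  On the exceptional event, switching from $r$ to $p_i$ loses at most $1-\eta/4$.
  Elsewhere it loses nothing, and with probability at least $1-\beta-\kappa$ it gains at least $G$.
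\end{proof}

\section{Feasibility}\label{sec:feasible}
Two further ingredients are needed.
The first turns approximate truthfulness into accuracy.

\begin{lemma}\label{lem:accuracy}
  Suppose that $\|r_j-p_j\|\le\gamma$ for all $j$, and that $\rho+4\gamma\le\epsilon/2$.
  Let $i^*$ be a most accurate forecaster.
  Call $j$ a \emph{false contender} if $j$ is not $\epsilon$-optimal and $S(r_j,Y)\ge S(r_{i^*},Y)-\rho$.
  The probability that there are at least $k$ false contenders is at most $W_n^k(\D,\epsilon/4)$.
\end{lemma}
\begin{proof}
  A false contender has $S(p_j,Y)-S(p_{i^*},Y)\ge-\rho-4\gamma\ge-\epsilon/2$ and $a_j-a_{i^*}<-\epsilon$.
  By \eqref{eq:shift}, $\ip{p_j-p_{i^*}}{Y-\theta}>\epsilon/4$.
\end{proof}

The second is a lower bound for all mechanisms.
It rests on the fact that an accurate mechanism must favor the beliefs that look best in hindsight.

\begin{lemma}\label{lem:hindsight}
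  Let $M$ be $(\epsilon,\delta)$-accurate for $(\T,\B)$, and let the messages $x$ be undominated for beliefs in $\B$ with means $p_1,\dots,p_n$.
  At every outcome $y$, with probability at least $1-\delta$, some winner $i$ has $S(p_i,y)\ge\max_jS(p_j,y)-\epsilon$.
\end{lemma}
\begin{proof}
  Apply the definition of accuracy to the truth $\Pi_y\in\T$, under which $a_j=S(p_j,y)$.
\end{proof}

\begin{prop}\label{prop:gamble}
  If a mechanism with $k$ prizes is $(\epsilon,\delta)$-accurate for $(\T,\B)$, then $(1-\delta)\,U(\B,\epsilon)\le k/n$.
\end{prop}
\begin{proof}
  Take $D\in\B$ with mean $p$, a forecast $q$, and $A=\{y: S(q,y)>S(p,y)+\epsilon\}$.
  Consider the game in which everyone believes $D$.
  A game with compact metric strategy spaces and continuous utilities has a mixed Nash equilibrium \citep{g52}; fix one.
  Almost surely the messages played are best responses, and hence undominated for $D$.
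  The utilities sum to $k$, so some forecaster $i$ has utility at most $k/n$.

  Let $i$ deviate to a message that is undominated for the belief $\Pi_q$.
  The resulting profile is almost surely undominated for the beliefs $\Pi_q$ of $i$ and $D$ of everyone else.
  By Lemma~\ref{lem:hindsight}, $i$ wins with probability at least $1-\delta$ at each $y\in A$.
  The deviation is not profitable under $D$, so $(1-\delta)D(A)\le k/n$.
\end{proof}

\mainresult
\begin{proof}
  Suppose that selection is feasible.
  By Proposition~\ref{prop:gamble}, the limit superior is at most $1/(1-\delta)$ for every $\delta\in(0,1)$, and so it is at most $1$.

  Conversely, assume the condition.
  Since $k/n\to0$, the upset probability tends to zero at every margin.
  For fixed $\alpha,\zeta>0$, Lemma~\ref{lem:merge} therefore gives $\limsup_m W_n^{\zeta k}(\cC_m,\alpha)\le4/(\zeta L)$ for every $L$.
  Hence
  \begin{equation}\label{eq:swing-vanishes}
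    W_n^{\zeta k}(\cC_m,\alpha)\to0\qquad\text{for all }\alpha,\zeta>0 .
  \end{equation}

  Given $\epsilon,\delta\in(0,1)$, run the playoff mechanism with
  \begin{equation}\label{eq:parameters}
    \tau=(\epsilon/18)^2,\qquad\eta=\delta/2 .
  \end{equation}
  In the analysis take $\zeta=\eta/32$ and $\sigma=\zeta\tau$.
  For large $m$ the minimum in \eqref{eq:G} is attained by its first term, so $G\ge(1-\eta/8)k/n$.
  By \eqref{eq:gap}, a rival who beats $p_i$ by more than $\sigma$ has $\ip{r_j-p_i}{Y-p_i}>\sigma/2$.
  In Lemma~\ref{lem:dominance} we may thus take $\beta=W_n^{\zeta k}(\cC_m,\sigma/2)$, which is $o(1)$.
  Also $\kappa\le(1+o(1))k/n$, uniformly over $\cC_m$.
  The left side of \eqref{eq:dominance} is then at least $(1-\eta/8-o(1))k/n$, and the right side is at most $(1-\eta/4+o(1))k/n$.
  So for large $m$, every undominated report is within $\gamma=2\sqrt\tau$ of its author's mean.

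  Apply Lemma~\ref{lem:accuracy} with $\rho=\tau$, noting that $\tau+8\sqrt\tau\le\epsilon/2$.
  If there is no playoff and no winner is $\epsilon$-optimal, then all $k$ winners are ranked above $i^*$, and so all are false contenders.
  The failure probability is therefore at most
  \begin{equation}\label{eq:failure}
    \delta/2+W_n^k(\D,\epsilon/4).
  \end{equation}
  By \eqref{eq:swing-vanishes}, this is at most $\delta$ for large $m$, uniformly over $\D\in\cC_m$.
\end{proof}

\section{Efficiency with One Prize}\label{sec:efficiency}
From now on $k=1$, and the classes $\T$ and $\B$ may differ.
The truth and the beliefs face different requirements.

\begin{theorem}\label{thm:finite}
  Let $\epsilon\in(0,1/100]$ and $\delta\in(0,1/4]$.
  \begin{enumerate}
    \item[(a)] If $m\ge4\ln(1/\delta)/\epsilon$ and some mechanism is $(\epsilon,\delta)$-accurate for $(\T,\B)$, then
    \[ W_n(\T,75\epsilon)\le22\delta\qquad\text{and}\qquad U(\B,10\epsilon)\le\min\{2/n,\,3\delta\}. \]
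    \item[(b)] Some mechanism is $(\epsilon,\delta)$-accurate for $(\T,\B)$ if $W_n(\T,\epsilon/4)\le\delta/2$ and either
    \[ \text{(i)}\ \ U\Big(\B,\frac{\epsilon^2}{648}\Big)\le\min\Big\{\frac1{4n},\,\frac{\delta\epsilon^2}{10368}\Big\}
    \qquad\text{or}\qquad
    \text{(ii)}\ \ U\Big(\B,\frac\epsilon{44}\Big)\le\frac{\delta\epsilon^2}{1536\,n^2}. \]
  \end{enumerate}
\end{theorem}

The conditions on the truth match up to constants.
For the beliefs, (i) has the right probability (see Theorem~\ref{thm:shock}) and (ii) has the right margin.
Part (a) is proved in Appendix~\ref{app:necessary}.
Part (b)(ii) needs a second mechanism.

\subsection{The Challenge Mechanism}
A bound at margin $\epsilon$ lets the outcomes swing by about $\sqrt\epsilon$, yet we need reports within $O(\epsilon)$ of the beliefs.
The difficulty is that a forecaster may distort a forecast in order to push rivals out of contention.
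We give them a separate instrument for doing so.

Fix $\sigma>0$ and $\eta\in(0,1)$.
Forecaster $j$ submits a forecast $r_j$ and a \emph{challenge} $z_j$, both in $[0,1]^m$.
Let $s_j=S(r_j,y)$.
With probability $\eta$ we run the lottery used by \citet{wfv23}, adapted from \citet{l08}, in which $i$ wins with probability
\begin{equation}\label{eq:lottery}
  \frac1n\Big(1+s_i-\frac1{n-1}\sum_{j\ne i}s_j\Big).
\end{equation}
Otherwise we draw $T$ uniformly from $[\sigma,2\sigma]$ and form a bar and a shortlist,
\[ H=\max_j\,\max\{S(z_j,y),\ s_j-9\sigma\},\qquad\Lambda=\{j: s_j\ge H-T\}. \]
The winner is uniform on $\Lambda$.
If $\Lambda$ is empty, the winner is uniform on $\{j: s_j\ge\max_ls_l-T\}$.
The mechanism is continuous because $T$ has a density.

\begin{lemma}\label{lem:challenge}
  Let $\kappa=U(\D_i,\sigma)$.
  Every undominated message $(r,z)$ has $\|r-p_i\|\le n\sqrt{3\kappa/\eta}$.
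\end{lemma}
\begin{proof}
  Write $p=p_i$ and $e=\|z-p\|$.
  Let $z'=z$ if $e\le2\sqrt\sigma$, and $z'=p$ otherwise.
  We compare $(r,z)$ with $(p,z')$ against arbitrary rival messages.
  Call $y$ good if
  \begin{itemize}
    \item $r$ and all $2n-2$ rival forecasts and challenges score at most $S(p,y)+\sigma$, and
    \item $|\ip{z-p}{y-p}|\le e\sqrt\sigma$.
  \end{itemize}
  By Lemma~\ref{lem:linear}, $Y$ is good except with probability $(2n+1)\kappa\le3n\kappa$.

  At a good $y$, \eqref{eq:gap} places $S(z,y)-S(p,y)$ in $[-2e\sqrt\sigma-e^2,\ 2e\sqrt\sigma-e^2]$.
  In both cases of the definition of $z'$, it follows that
  \[ S(z',y)\ge S(z,y),\qquad S(p,y)-8\sigma\le S(z',y)\le S(p,y)+\sigma . \]
  In particular $S(z',y)\ge S(r,y)-9\sigma$.
  The new bar $H'$ thus satisfies $H\le H'\le S(p,y)+\sigma$.
  So the new shortlist contains $i$, and each of its other members belongs to the old shortlist $\Lambda$.
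  If $\Lambda$ was empty, $i$ now wins for certain.
  If $\Lambda$ was nonempty and excluded $i$, then $i$ had no chance.
  If $\Lambda$ included $i$, the shortlist has not grown.

  Outside the lottery, the switch therefore loses at most $3n\kappa$ in expectation.
  In the lottery it gains $\eta\|r-p\|^2/n$, by \eqref{eq:gap}.
  Hence $(r,z)$ is strictly dominated when $\|r-p\|^2>3n^2\kappa/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(b)]
  Under (i), use the playoff mechanism with parameters \eqref{eq:parameters}.
  Take $\sigma=\tau/2=\epsilon^2/648$, $\zeta=0$ and $\beta=(n-1)\kappa$.
  With $\mu=\min\{1/n,\eta\tau/4\}$, the hypothesis says that $\kappa\le\mu/4$.
  Then $1-\beta-\kappa\ge3/4$ and $G\ge0.49\mu$, so \eqref{eq:dominance} holds.
  As before, the failure probability is at most \eqref{eq:failure}, which is at most $\delta$.

  Under (ii), use the challenge mechanism with $\sigma=\epsilon/44$ and $\eta=\delta/2$.
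  Lemma~\ref{lem:challenge} gives $\|r_j-p_j\|\le\epsilon/16$.
  Outside the lottery, the winner's score is within $11\sigma=\epsilon/4$ of the highest score.
  Apply Lemma~\ref{lem:accuracy} with $\rho=\epsilon/4$ and $\gamma=\epsilon/16$.
\end{proof}

\subsection{The Price of Strategic Behavior}
The \emph{total correlation} of a distribution $D$ with mean $p$ is $\KL(D\,\|\,\Pi_p)$.
It is the amount by which the entropies of the individual events exceed their joint entropy.

\begin{theorem}\label{thm:price}
  Let $\cC$ be the class of distributions with total correlation at most one nat, and let $\epsilon\le1/100$ and $\delta\le1/4$.
  With honest forecasters, $O((\log n+1/\delta)/\epsilon^2)$ events suffice for $(\epsilon,\delta)$-accuracy.
  With strategic forecasters, $O(n/\epsilon^2+1/(\delta\epsilon^4))$ events suffice, and every mechanism needs $m\ge(1-\delta)n-1$.
\end{theorem}
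\begin{proof}
  For $D\in\cC$ and any event $A$, the data processing inequality gives $D(A)\ln(1/\Pi_p(A))\le1+\ln2<2$.
  For $\|v\|\le1$, Hoeffding's inequality gives $\Pi_p[\ip v{Y-p}>\alpha]\le e^{-2m\alpha^2}$.
  Hence
  \[ U(\cC,\alpha^2)\le\frac1{m\alpha^2},\qquad W_n(\cC,\alpha)\le\frac2{2m\alpha^2-\ln n}, \]
  the latter when the denominator is positive.
  The honest bound follows for Simple Max from Lemma~\ref{lem:accuracy} with $\rho=\gamma=0$.
  The strategic upper bound follows from Theorem~\ref{thm:finite}(b)(i).

  For the lower bound, take the landslide $D=(1-\kappa)\Pi_{\ones/2}+\kappa\Pi_{\ones}$ with $\kappa=1/(m+1)$.
  Its total correlation is at most $\KL(D\,\|\,\Pi_{\ones/2})$, which by convexity is at most $\kappa m\ln2<1$.
  At $y=\ones$, the forecast $\ones$ beats the mean of $D$ by $(1-\kappa)^2/4\ge1/16$.
  So $U(\cC,\epsilon)\ge1/(m+1)$, and Proposition~\ref{prop:gamble} applies.
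\end{proof}

\subsection{Rare Shocks}
Let $\cS_\kappa$ be the class of mixtures $(1-\kappa)\Pi_q+\kappa Q$, where $q$ and the distribution $Q$ are arbitrary.
The mean of such a mixture is within $\kappa$ of $q$.
For $\alpha>\kappa$, Hoeffding's inequality therefore gives
\begin{equation}\label{eq:shock}
  U(\cS_\kappa,\alpha^2)\le\kappa+e^{-2m(\alpha-\kappa)^2},\qquad
  W_n(\cS_\kappa,\alpha)\le\kappa+ne^{-2m(\alpha-\kappa)^2}.
\end{equation}
The landslide shows that $U(\cS_\kappa,\epsilon)\ge\kappa$ when $\kappa\le1/2$ and $\epsilon<1/16$.
So if $n\to\infty$, $\log n=o(m)$, and $\kappa=\lambda/n$ for a constant $\lambda$, Theorem~\ref{thm:main} says that selection is feasible exactly when $\lambda\le1$.
In small fields the binding constraint comes from hedging instead.

\begin{theorem}\label{thm:shock}
  There are universal constants $C,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$, $\delta\le1/4$ and $m\ge C\epsilon^{-2}\ln(n/(\epsilon\delta))$.
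  Let $\kappa^*=\min\{1/n,\delta\epsilon^2\}$.
  An $(\epsilon,\delta)$-accurate mechanism for $\cS_\kappa$ exists if $\kappa\le\kappa^*/C$, and only if $\kappa\le C\kappa^*$.
\end{theorem}

The main step is the bound $\kappa=O(\delta\epsilon^2)$.
We build a chain of about $1/\epsilon^2$ increasingly informed forecasters, each of whom fears a shock against which the previous one is insured.
To stop each from imitating the previous one, the mechanism must raise their winning chances by about $\kappa$ per link.
But the first already wins with probability $1-\delta$.
The proof is in Appendix~\ref{app:shock}.

\subsection{Block Correlation}
A distribution has \emph{$(b,c)$-block correlation} \citep{flt23} if each event $t$ lies in a set $B_t$ of at most $b$ events such that conditioning on the outcomes outside $B_t$ moves the mean of $Y_t$ by at most $c$.

\begin{corollary}\label{cor:block}
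  Let $\epsilon\le1/100$ and $\delta\le1/4$.
  Suppose that the truth has $(b,\epsilon/8)$-block correlation and each belief has $(b',\sqrt\epsilon/14)$-block correlation.
  Then the challenge mechanism is $(\epsilon,\delta)$-accurate with
  \[ O\Big(\frac{b\log(n/\delta)}{\epsilon^2}+\frac{b'\log(n/(\epsilon\delta))}{\epsilon}\Big) \]
  events.
  For $b'=b$ this is $O(b\log(n/\delta)/\epsilon^2)$.
\end{corollary}
\begin{proof}
  We use the coloring argument of \citet{j04}.
  Let $D$ have mean $p$ and $(b,c)$-block correlation.
  Join distinct events when either lies in the other's block.
  Every subgraph has average degree at most $2(b-1)$, so greedy coloring uses $\chi\le2b-1$ colors.

  Fix $\|v\|\le1$.
  For a color class $I$, put $Z_I=\sum_{t\in I}\big(v_t(Y_t-p_t)-c|v_t|\big)$.
  Given the earlier outcomes in $I$, each term has nonpositive mean.
  Hoeffding's lemma thus gives $\E e^{\lambda Z_I}\le\exp(\lambda^2\sum_{t\in I}v_t^2/8)$ for $\lambda\ge0$.
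  By H\"older's inequality, $\E\exp(\lambda\sum_IZ_I)\le\exp(\chi\lambda^2m/8)$.
  Since $\sum_t|v_t|\le m$, the Chernoff bound yields
  \[ \Pr\big[\ip v{Y-p}>c+\alpha\big]\le e^{-2m\alpha^2/\chi}\le e^{-m\alpha^2/b}. \]
  So $W_n(\T,\epsilon/4)\le ne^{-m\epsilon^2/(64b)}$ and $U(\B,\epsilon/44)\le e^{-m\epsilon/(196b')}$.
  Apply Theorem~\ref{thm:finite}(b)(ii).
\end{proof}

\section{Discussion}

\subsection{Events and prizes}
Adding events does not help against a shock that they all share.
Suppose that election races are independent given a mean-zero national swing, which is added to each race's probability and exceeds $0.1$ one time in a hundred.
Taking $v=\ones$ in Lemma~\ref{lem:linear} gives $U(\D,0.01)\ge0.01-o(1)$ as $m\to\infty$.
By Proposition~\ref{prop:gamble}, a $(0.01,0.1)$-accurate competition on many races can then admit at most $111$ contestants per prize.
An organizer with a larger field has to add prizes or choose more varied events.

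\subsection{Bayesian forecasters}
\citet{flt23} also ask about forecasters who regard their rivals' reports as correlated with $Y$.
An upset bound handles them too, at some cost in the parameters.
Run the lottery \eqref{eq:lottery} with probability $\eta$ and the playoff mechanism otherwise.
Let $\D_i$ be the forecaster's marginal belief about $Y$, and let $\kappa=U(\D_i,\sigma)$.
A report at distance $d\ge2\sqrt\sigma$ from $p_i$ outscores $p_i$ with probability at most $\kappa$.
By monotonicity, switching to $p_i$ gains at least $\eta d^2/n-\kappa$, however the rivals' reports depend on $Y$.
So best responses lie within $\max\{2\sqrt\sigma,\sqrt{n\kappa/\eta}\}$ of $p_i$, and Lemma~\ref{lem:accuracy} applies as before.

\subsection{Future work}
Theorem~\ref{thm:main} is exact, but asymptotic.
For finite $m$, our two mechanisms attain the optimal probability and the optimal margin separately, and we do not know whether one mechanism can attain both.
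The playoff mechanism keeps reports close to beliefs in mean square, which is enough for selection but weaker than the event-by-event guarantee of \citet{fgtw21}.
Finally, our lower bounds concern the accuracy of marginals, in the worst case over beliefs.
They do not address other measures of accuracy, or guarantees that hold on average under a common prior.

\appendix

\section{Proof of Theorem~\ref{thm:finite}(a)}\label{app:necessary}
Proposition~\ref{prop:gamble} already gives $U(\B,10\epsilon)\le2/n$.
The next two lemmas supply the remaining bounds, under the hypotheses of part (a).
These hypotheses imply $\epsilon m\ge1$ and $m\ge100$.

\begin{lemma}
  $U(\B,10\epsilon)\le3\delta$.
\end{lemma}
\begin{proof}
  Take $D\in\B$ with mean $p$, a forecast $z$, and $A=\{y: S(z,y)>S(p,y)+10\epsilon\}$.
  Fix a set $I$ of $\lceil8\epsilon m\rceil\le9\epsilon m$ events.
  Let the forecasts $h$ and $q$ agree with $z$ outside $I$.
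  On $I$, let $h$ equal $1/2$ and let $q$ consist of independent fair bits.
  Since $S(q,y)\ge S(z,y)-9\epsilon$, the forecast $q$ beats $p$ by more than $\epsilon$ throughout $A$.

  For fixed $y$ we have $S(h,y)-S(q,y)=(N-|I|/4)/m$, where $N$ is binomial with parameters $|I|$ and $1/2$.
  This exceeds $\epsilon$ unless $N\le3|I|/8$, which has probability at most $e^{-|I|/32}\le\delta$.
  By averaging, we can fix $q$ so that $h$ beats $q$ by more than $\epsilon$ with $D$-probability at least $1-\delta$.

  Give forecasters $2,\dots,n$ the belief $\Pi_q$, and fix undominated messages for them.
  Let forecaster $1$ believe $D$.
  By Lemma~\ref{lem:hindsight}, a best response wins with probability at most $1-(1-\delta)D(A)$.
  By the same lemma, a message undominated for $\Pi_h$ wins with probability at least $(1-\delta)^2$ under $D$.
  Hence $D(A)\le2\delta/(1-\delta)\le3\delta$.
\end{proof}

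\begin{lemma}
  $W_n(\T,75\epsilon)\le22\delta$.
\end{lemma}
\begin{proof}
  Take $\D\in\T$ with mean $\theta$, and $u_2,\dots,u_n\in[-1,1]^m$.
  Let $A$ be the set of $y$ with $\ip{u_j}{y-\theta}>75\epsilon$ for some $j$.
  We construct product beliefs for which forecaster $1$ alone is $\epsilon$-optimal, yet is beaten by more than $\epsilon$ on much of $A$.

  Put $g=\ones/2-\theta$ and $\phi(v)=\|v\|^2+2\ip vg$.
  The belief with mean $\ones/2+v$ has accuracy $1-\|g\|^2-\phi(v)$.
  Let $w_j=u_j/50$, so that $|\phi(w_j)|\le0.0204$.
  Draw $\xi,\xi'$ independently and uniformly from $\{\pm1\}^m$, and consider the events
  \[ E_1:\ |\ip{\xi'}g|\le0.08,\qquad E_j:\ |\ip\xi{g+w_j}|\le0.08\quad(j\ge2). \]
  By Chebyshev's inequality, each fails with probability at most $0.52^2/(0.08^2m)\le1/2$.

  Suppose that $E_1$ holds, and put $v_1=\xi'/4$.
  Then $\phi(v_1)\in[0.0225,0.1025]$.
  If $E_j$ holds, the continuous function
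  \[ \lambda\mapsto\phi(w_j+\lambda\xi)=\phi(w_j)+\lambda^2+2\lambda\ip\xi{g+w_j} \]
  is at most $0.0204$ at $\lambda=0$ and at least $0.1332$ at $\lambda=0.48$.
  So we can choose $\lambda_j\in[0,0.48]$ such that $v_j=w_j+\lambda_j\xi$ has $\phi(v_j)=\phi(v_1)+2\epsilon$.
  If $E_j$ fails, choose $v_j\in\{\pm1/2\}^m$ with the signs of $g$, so that $\phi(v_j)\ge1/4$.
  Let $p_j=\ones/2+v_j\in[0,1]^m$ for all $j$.
  With the beliefs $\Pi_{p_j}$, only forecaster $1$ is $\epsilon$-optimal.

  Fix $y\in A$ and a corresponding index $j$.
  The events $E_1$ and $E_j$ are invariant under negating $\xi'$ or $\xi$.
  So with probability at least $1/16$, both hold and $\ip{\xi'}{y-\theta}\le0\le\ip\xi{y-\theta}$.
  In that case \eqref{eq:shift} gives
  \[ S(p_j,y)-S(p_1,y)\ge-2\epsilon+2\ip{w_j}{y-\theta}>\epsilon . \]
  By averaging, for some $\xi,\xi'$ satisfying $E_1$, forecaster $1$ is beaten by more than $\epsilon$ with $\D$-probability at least $\D(A)/16$.
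  By Lemma~\ref{lem:hindsight}, the mechanism fails with probability at least $(1-\delta)\D(A)/16$.
  Therefore $\D(A)\le16\delta/(1-\delta)\le22\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:shock}}\label{app:shock}
\begin{proof}
Sufficiency follows from \eqref{eq:shock} and Theorem~\ref{thm:finite}(b)(i).
For necessity, it is enough to prove $\kappa=O(\delta\epsilon^2)$ under the assumption $\kappa\le\epsilon/4$.
Indeed, the classes $\cS_\kappa$ grow with $\kappa$, and for small $\epsilon$ that bound rules out $\kappa=\epsilon/4$, and hence all larger values.
Proposition~\ref{prop:gamble} and the landslide then give $\kappa\le2/n$.

Give forecasters $2,\dots,n$ the belief $\Pi_{\zeros}$, and fix undominated messages $x_{-1}$ for them.
The lead of a forecast $p$ over their beliefs is
\[ F(p,y)=S(p,y)-S(\zeros,y)=2\ip py-\|p\|^2 . \]

\paragraph{The chain.}
Let $h=32\epsilon$ and $L=\lfloor(400h)^{-2}\rfloor$.
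We take $\epsilon_0$ small enough that $L\ge1$, so $L=\Theta(\epsilon^{-2})$.
Define a random walk $p^0,\dots,p^L$ with $p^0=\ones/2$.
Each coordinate independently takes fair steps of $\pm h$, and freezes once it is more than $1/40$ away from $1/2$.
All coordinates stay in $[0.45,0.55]$.
Since $\E(p_t^L-1/2)^2\le Lh^2$, a given coordinate ever freezes with probability at most $1600Lh^2\le0.01$.

Call step $\ell$ \emph{active} if at least $0.45m$ coordinates rise and at least $0.45m$ fall.
Each of these counts has mean at least $0.495m$ and variance at most $m/4$.
As $m\ge500$, Chebyshev's inequality shows that each step is active with probability at least $1/2$.

\paragraph{The shocks.}
For an active step $\ell$ we find $z^\ell\in\{0,1\}^m$, determined by $p^{\ell-1}$ and $p^\ell$, such that
\begin{equation}\label{eq:flip}
  F(p^\ell,z^\ell)\le-2\epsilon,\qquad F(p^{\ell-1},z^\ell)\ge2\epsilon .
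\end{equation}
Start from $z=\zeros$ and set the falling coordinates to $1$, one at a time.
The value $F(p^\ell,z)$ starts at most $-0.45^2$ and ends at least $2(0.45)^2-0.55^2>0$.
Each change adds at most $1.1/m\le\epsilon$.
We can therefore stop at some $z^\ell$ with $F(p^\ell,z^\ell)\in[-3\epsilon,-2\epsilon]$.
The fraction $\psi$ of ones in $z^\ell$ satisfies $1.1\psi\ge0.45^2-3\epsilon$, so $\psi\ge0.18$.
With $\Delta=p^\ell-p^{\ell-1}$,
\begin{align*}
  F(p^{\ell-1},z^\ell)-F(p^\ell,z^\ell)
  &=2h\psi+\ip\Delta\ones+\ip\Delta{p^\ell+p^{\ell-1}-\ones}\\
  &\ge0.36h-0.1h-0.1h>5\epsilon .
\end{align*}
This proves \eqref{eq:flip}.

\paragraph{The incentive constraints.}
Let $D^\ell=(1-\kappa)\Pi_{p^\ell}+\kappa\Pi_{z^\ell}$ if step $\ell$ is active.
Otherwise, and for $\ell=0$, let $D^\ell=\Pi_{p^\ell}$.
Choose a best response $x^\ell$ to $x_{-1}$ as a function of the belief $D^\ell$, and put $f_\ell(y)=M(x^\ell,x_{-1},y)_1$.

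Replacing any $p^\ell$ by the mean of $D^\ell$ changes $F$ by at most $2\kappa\le\epsilon/2$.
At an active step, \eqref{eq:flip} and Lemma~\ref{lem:hindsight} therefore give $f_\ell(z^\ell)\le\delta$ and $f_{\ell-1}(z^\ell)\ge1-\delta$.
Under $D^\ell$, the message $x^\ell$ is at least as good as $x^{\ell-1}$, so
\[ \E_{Y\sim\Pi_{p^\ell}}\big[f_\ell(Y)-f_{\ell-1}(Y)\big]\ge\frac{\kappa(1-2\delta)}{1-\kappa}\ge\frac\kappa2 . \]
At an inactive step the same expectation is nonnegative.

\paragraph{Summing the constraints.}
Run the whole walk and then draw $Y\sim\Pi_{p^L}$.
The coordinates of the walk are independent martingales.
So given $p^0,\dots,p^\ell$, which determine $f_\ell$ and $f_{\ell-1}$, the law of $Y$ is $\Pi_{p^\ell}$.
Taking expectations and summing over $\ell$ gives
\[ \E f_L(Y)-\E f_0(Y)\ge L\kappa/4 . \]
Unconditionally, $Y\sim\Pi_{\ones/2}$.
Under this truth, the belief $D^0$ has accuracy $1$ and the rivals have accuracy $3/4$, so $\E f_0(Y)\ge1-\delta$.
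Since $f_L\le1$, we conclude that $\kappa\le4\delta/L=O(\delta\epsilon^2)$.
\end{proof}

\end{document}
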